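# A Square-Root Dimension Barrier for Median-Centered Bootstrap Calibration of Generalized Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized posterior calibration tunes the learning rate until bootstrap credible intervals cover a chosen center at the nominal frequency. In regular fixed-dimensional problems, the posterior median and the empirical risk minimizer are first-order equivalent centers, and multinomial and Dirichlet weights are first-order equivalent perturbations. We study how far these equivalences extend for equal-tailed intervals when the dimension $d$ grows with the sample size $n$. For linear functionals, smooth priors, and strongly convex losses with dimension-free derivative and moment bounds, we derive the coverage curves for $d=o(n^{2/3})$. Median-centered calibration is valid in this class when $d=o(\sqrt n)$, and an example shows that this rate cannot be improved. We then consider the error variance in Gaussian linear regression with a Gaussian design, the usual noninformative prior, and $d=o(n)$. The uncalibrated posterior has exact coverage, but median-centered calibration lowers the limiting coverage of a 95% interval to about 3% at $d=3\sqrt n$. When $d/\sqrt n\to\infty$, a rate that appears calibrated at any center inside the credible interval has true coverage tending to zero. In the same model, centering at the minimizer is valid if and only if $d=o(n^{5/6})$ under multinomial weights, and if and only if $d=o(n^{3/4})$ under Dirichlet weights.

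## 1 Introduction

A generalized posterior updates a prior through a loss function, so that no likelihood has to be specified (Bissiri et al., 2016). With data $Y_1,\ldots,Y_n$, loss $\ell$, and prior $p$, its density is proportional to
$$
\exp\Big\{-\omega\sum_{i=1}^n\ell(\theta;Y_i)\Big\}p(\theta).
$$
The frequentist behavior of its credible intervals depends on the learning rate $\omega>0$. Several rules choose this rate by matching asymptotic information or covariance matrices (Lyddon et al., 2019; Onizuka, 2026), and Wu and Martin (2023) compare the main approaches.

The generalized posterior calibration (GPC) method of Syring and Martin (2019) targets coverage directly. It seeks a rate at which bootstrap credible intervals contain a *center* with probability $1-\alpha$. The center stands in for the unknown target, and the plug-in choice is the empirical risk minimizer. Two recent implementations based on importance reweighting take the center from the posterior draws instead. Sugasawa (2026) uses the posterior mean with Dirichlet weights, and Tanaka (2026) uses the posterior median with multinomial weights. For regular models of fixed dimension, Tanaka (2026, Theorem 1 and Proposition E.1) proves that median centering gives asymptotically nominal coverage and that both weighting schemes have the same first-order target.

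We show that the guarantee for median centering extends to $d=o(\sqrt n)$, and no further, in a class of smooth strongly convex losses. Integrating out many nuisance parameters displaces the marginal posterior by an amount that can be of order $d/(n\omega)$. This displacement affects true coverage. It is shared by the original and bootstrap posteriors, so it cancels when the center is the posterior median. A criterion centered at the minimizer retains it (Theorem 1).

The effect can be severe even under correct specification. For the error variance in a Gaussian linear model, the rate $\omega=1$ gives exact coverage in every dimension. We find the limiting coverage after median-centered calibration when $d\asymp\sqrt n$. For $\sqrt n\ll d\ll n$, we show that every center lying inside the credible interval fails (Theorem 2). The minimizer, which then lies outside the exact interval, remains valid up to a threshold that depends on the weights: $n^{5/6}$ for multinomial weights and $n^{3/4}$ for Dirichlet weights (Theorem 3 and Corollary 2). These results concern the exact bootstrap criteria, so additional posterior draws or numerical safeguards cannot remove the failures.

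Several ingredients have precedents. The displacement is the familiar leading correction to the Laplace approximation, whose role at the scale $d\asymp\sqrt n$ is analyzed by Katsevich (2023). Bias from growing dimension and its interaction with the bootstrap are studied by Mammen (1989) and Cattaneo et al. (2019). El Karoui and Purdom (2018) and Clarté et al. (2024) obtain first-order limits for the weighted least-squares bootstrap when $d/n$ converges to a positive constant. We use the same type of fixed-point equation, but need accuracy $o(n^{-1/2})$ to determine coverage. We are not aware of earlier dimension thresholds for the choice of center in GPC.

Section 2 defines the criteria, Section 3 treats smooth losses, Section 4 treats the linear model, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Generalized Posterior Calibration

Let $Y_1,\ldots,Y_n$ be i.i.d. Their distribution, the loss, the prior, and the dimension may depend on $n$. Let $\theta^\dagger$ minimize the expected loss, let $g$ be a scalar functional, and put $g^\dagger=g(\theta^\dagger)$. For $v\in[0,\infty)^n$ with $\sum_i v_i=n$, define
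$$
R_v(\theta)=\frac1n\sum_{i=1}^n v_i\ell(\theta;Y_i),\qquad
\pi_\omega(\theta\mid v)\propto e^{-n\omega R_v(\theta)}p(\theta),
$$
and let $\widehat\theta_v$ minimize $R_v$. The original data correspond to $v=\mathbf 1$.

Fix $\alpha\in(0,1)$. Write $q_\beta(\omega;v)$ for the posterior $\beta$-quantile of $g(\theta)$, and set
$$
C_\omega(v)=[q_{\alpha/2}(\omega;v),\,q_{1-\alpha/2}(\omega;v)],\qquad
c_n(\omega)=\mathbb P\{g^\dagger\in C_\omega(\mathbf 1)\}.
$$
Let $\mathbb P^*$ denote probability over random weights, conditional on the data. The bootstrap criterion with center $\check g(\omega)$ is
$$
c_n^{\check g}(\omega)=\mathbb P^*\{\check g(\omega)\in C_\omega(v)\},
$$
where an improper posterior counts as noncoverage. We write $c_n^{\rm med}$ for the center $q_{1/2}(\omega;\mathbf 1)$ and $c_n^{\rm erm}$ for the center $g(\widehat\theta_{\mathbf 1})$.

We use the approximate roots of Tanaka (2026). A *calibrated rate* on a search set $\Omega$ is a measurable function $\widehat\omega\in\Omega$ of the criterion curve such that
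$$
|c_n^{\check g}(\widehat\omega)-(1-\alpha)|\le\inf_{\omega\in\Omega}|c_n^{\check g}(\omega)-(1-\alpha)|+o_{\mathbb P}(1).\tag{1}
$$
The two centers give $\widehat\omega^{\rm med}$ and $\widehat\omega^{\rm erm}$. Stochastic orders refer to the joint law of the data and weights.

**Assumption 1 (Bootstrap weights).** The vector $v$ is exchangeable, nonnegative, independent of the data, and sums to $n$. There is a distribution $G$ on $[0,\infty)$ with all moments $m_k$ finite, $m_1=1$, and $m_2=2$, such that
$$
\frac1n\sum_{i=1}^n f_n(v_i)-\int f_n\,dG=O_{\mathbb P}(n^{-1/2})
$$
for every deterministic sequence of continuously differentiable functions satisfying $|f_n'(w)|\le C(1+w)^k$ for some fixed $C$ and $k$.

Multinomial counts satisfy this assumption with $G=\mathrm{Poisson}(1)$. Scaled $\mathrm{Dirichlet}(1,\ldots,1)$ weights satisfy it with $G=\mathrm{Exponential}(1)$. Both cases are verified in Section A.1.

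Throughout, $z_\beta=\Phi^{-1}(\beta)$, $z=z_{1-\alpha/2}$, $N$ is a standard normal variable, and
$$
\Psi(k,\mu)=\mathbb P(|N+\mu|\le k).
$$
For $k>0$, this function is strictly increasing in $k$ and strictly decreasing in $|\mu|$. Also, $\Psi(z,0)=1-\alpha$.

## 3 Theoretical Properties for Smooth Losses

### 3.1 Population and bootstrap coverage

In this section, $\theta\in\mathbb R^d$ and $\Omega\subset(0,\infty)$ is a fixed nondegenerate compact interval. Norms of matrices and tensors are operator norms unless marked otherwise. For $g(\theta)=\dot g^\top\theta$, define
$$
\psi(y)=\nabla\ell(\theta^\dagger;y),\qquad J=\mathbb E\nabla^2\ell(\theta^\dagger;Y),\qquad V=\mathbb E\,\psi(Y)\psi(Y)^\top,
$$
$$
u=J^{-1}\dot g,\qquad A_g=\dot g^\top u,\qquad B_g=u^\top Vu.
$$

**Assumption 2 (Dimension-free regularity).** There is a constant $C_0$, independent of $n$, for which the following hold.

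1. The loss is four times continuously differentiable in $\theta$. For all $\theta$ and $y$, $\nabla^2\ell\succeq I/C_0$ and $\|\nabla^j\ell\|\le C_0$ for $j=2,3,4$.
2. $\mathbb E\psi(Y)=0$, and $\mathbb E\{w^\top\psi(Y)\}^4\le C_0$ for every unit vector $w$.
3. The function $\log p$ is twice continuously differentiable, $\|\nabla\log p(\theta^\dagger)\|\le C_0\sqrt d$, and $\|\nabla^2\log p\|\le C_0$ everywhere.
4. $g(\theta)=\dot g^\top\theta$ with $\|\dot g\|=1$, and $B_g\ge1/C_0$.

No relation between $J$ and $V$ is imposed, so misspecification is allowed. Let $\mathcal T=\mathbb E\nabla^3\ell(\theta^\dagger;Y)$, and let $\mathcal T[u]$ be the matrix obtained by contracting one index with $u$. Put
$$
K=-J^{-1}\mathcal T[u]J^{-1},\qquad b_n=\frac{\operatorname{tr}(KV)}{2\sqrt n},\qquad s_n=\frac{\operatorname{tr}(KJ)}{2\sqrt n}.
$$
Both $b_n$ and $s_n$ are $O(d/\sqrt n)$. On the $\sqrt n$ scale, $b_n$ is the bias of the minimizer and $s_n/\omega$ is the displacement of the posterior from it.

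**Lemma 1 (Minimizers and posterior quantiles).** *Suppose Assumptions 1–2 hold and $d=o(n^{2/3})$. Let $\zeta_i=-u^\top\psi(Y_i)/\sqrt{B_g}$. For $v=\mathbf 1$ and for the bootstrap weights,*
$$
\sqrt n\{g(\widehat\theta_v)-g^\dagger\}=\sqrt{\frac{B_g}{n}}\sum_iv_i\zeta_i+\frac{b_n}{n}\sum_iv_i^2+o_{\mathbb P}(1),\tag{2}
$$
*and, for every fixed $\beta\in(0,1)$,*
$$
\sup_{\omega\in\Omega}\Big|\sqrt n\{q_\beta(\omega;v)-g(\widehat\theta_v)\}-\frac{s_n}{\omega}-z_\beta\sqrt{\frac{A_g}{\omega}}\Big|=o_{\mathbb P}(1).\tag{3}
$$

Define
$$
H_n(\omega;\mu)=\Psi\Big(z\sqrt{\frac{A_g}{\omega B_g}},\frac{\mu}{\sqrt{B_g}}\Big).
$$
The curve $H_n(\omega;0)$ is the common limit of population and bootstrap coverage in the fixed-dimensional theory.

**Theorem 1 (Coverage curves in growing dimension).** *Suppose Assumptions 1–2 hold and $d=o(n^{2/3})$. Uniformly over $\omega\in\Omega$,*
$$
\begin{aligned}
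c_n(\omega)&=H_n(\omega;b_n+s_n/\omega)+o(1),\\
c_n^{\rm erm}(\omega)&=H_n(\omega;b_n+s_n/\omega)+o_{\mathbb P}(1),\\
c_n^{\rm med}(\omega)&=H_n(\omega;b_n)+o_{\mathbb P}(1).
\end{aligned}
$$

Thus the minimizer-centered criterion estimates true coverage throughout this range. The median-centered criterion omits $s_n$.

**Corollary 1 (Range of validity of median centering).** *Under the conditions of Theorem 1, the following hold.*

*(a) If $d=o(\sqrt n)$ and $A_g/B_g\in\Omega$, then $\widehat\omega^{\rm med}-A_g/B_g\to0$ in probability and $\mathbb P\{g^\dagger\in C_{\widehat\omega^{\rm med}}(\mathbf 1)\}\to1-\alpha$.*

*(b) If $b_n=O(1)$, then $\sup_\Omega|c_n^{\rm med}-c_n|\to0$ in probability if and only if $s_n\to0$.*

### 3.2 Sharpness of the dimension condition

Let $k=\lfloor(d-1)/2\rfloor$ and
$$
D=\operatorname{diag}(0,I_k,-\tfrac12I_k),\qquad V=\operatorname{diag}(1,I_k,2I_k).
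$$
If $d$ is even, append a zero to the diagonal of $D$ and a one to that of $V$. Take $Y_i\sim N_d(0,V)$, the prior $N_d(0,10^2I)$, $g(\theta)=\theta_1$, and
$$
\ell(\theta;y)=\frac12\|\theta-y\|^2-\frac{\epsilon_0}{2}\,\theta_1(\theta^\top D\theta)e^{-\|\theta\|^2}.\tag{4}
$$

**Proposition 1 (Failure at the square-root scale).** *For a sufficiently small absolute constant $\epsilon_0>0$, this example satisfies Assumption 2 with $A_g=B_g=1$, $b_n=0$, and $s_n=\epsilon_0k/(4\sqrt n)$. Suppose Assumption 1 holds, $d=o(n^{2/3})$, and $1\in\Omega$. Then $\widehat\omega^{\rm med}\to1$ and $c_n^{\rm med}(\widehat\omega^{\rm med})\to1-\alpha$ in probability, whereas*
$$
\mathbb P\{g^\dagger\in C_{\widehat\omega^{\rm med}}(\mathbf 1)\}=\Psi(z,s_n)+o(1).
$$
*In particular, coverage tends to $1-\alpha$ if and only if $d=o(\sqrt n)$, and it tends to zero if $d/\sqrt n\to\infty$.*

In this example the median-centered curve has exactly the limit predicted by the fixed-dimensional theory. Its limiting shape gives no warning of the failure.

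## 4 The Gaussian Linear Model

When $s_n\to\infty$ in Proposition 1, no rate in $\Omega$ has nominal coverage. We next study a standard model in which an exact rate exists and calibration moves away from it.

### 4.1 The posterior and its bootstrap perturbation

Let
$$
y_i=x_i^\top\vartheta+\sigma\varepsilon_i,\qquad x_i\sim N_d(0,\Sigma),\qquad\varepsilon_i\sim N(0,1),
$$
with all $x_i$ and $\varepsilon_i$ independent and $\Sigma$ nonsingular. We use the negative Gaussian log likelihood as the loss, the prior $p(\vartheta,\sigma^2)\propto1/\sigma^2$, and the functional $g=\sigma^2$. Throughout this section, $1\le d=o(n)$. Write
$$
\kappa=\frac dn,\qquad a_n=\sqrt{n/2},\qquad\tau_n=a_n\kappa=\frac d{\sqrt{2n}}.
$$

Let $Q(v)=\min_{\vartheta}\sum_iv_i(y_i-x_i^\top\vartheta)^2$. Integrating out the coefficients shows that the weighted posterior of $\sigma^2$ is the law of
$$
\omega Q(v)/\chi^2_\nu,\qquad\nu=\omega n-d.\tag{5}
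$$
We search over the whole range $\Omega_n=(\kappa,\infty)$ on which the original posterior is proper. Since $Q(\mathbf 1)/\sigma^2\sim\chi^2_{n-d}$, we have $c_n(1)=1-\alpha$ exactly.

Coverage is governed by a pivot and its bootstrap analogue,
$$
T_n=a_n\log\frac{Q(\mathbf 1)}{(n-d)\sigma^2},\qquad
T_n^*=a_n\log\frac{nQ(v)}{(n-d)Q(\mathbf 1)}.
$$
The first converges in distribution to $N$. To describe the second, let
$$
h(\gamma)=\int\frac{w}{1+\gamma w}\,dG(w).
$$
For large $n$, the equation $\gamma h(\gamma)=\kappa$ has a unique solution $\gamma_n$, and $\gamma_n\sim\kappa$. Define
$$
\delta_n=a_n\log\frac{h(\gamma_n)}{(1-\kappa)^2}.
$$

**Proposition 2 (Bootstrap law of the pivot).** *In the linear model, under Assumption 1,*
$$
\sup_t|\mathbb P^*(T_n^*-\delta_n\le t)-\Phi(t)|=o_{\mathbb P}(1).
$$
*Moreover, $\delta_n=O(\tau_n\kappa)$, and*
$$
\delta_n\sim\frac{d^2}{\sqrt2\,n^{3/2}}\ \text{ for Dirichlet weights},\qquad
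\delta_n\sim-\frac{d^3}{\sqrt2\,n^{5/2}}\ \text{ for multinomial weights}.\tag{6}
$$

### 4.2 Centers inside the credible interval

Call a data-dependent center *interior* if, for some constant $\nu_0$, it satisfies $\check g(\omega)\in C_\omega(\mathbf 1)$ whenever $\nu\ge\nu_0$. The posterior median, the posterior mean, and the mode of the marginal posterior of $\sigma^2$ are all interior centers. For $\tau\ge0$, let $k_\tau$ solve $\Psi(k_\tau,\tau)=1-\alpha$.

**Theorem 2 (Failure of interior centers).** *Consider the linear model under Assumption 1.*

*(a) If $\tau_n\to\tau\in[0,\infty)$, then $\widehat\omega^{\rm med}\to z^2/k_\tau^2$ in probability, and*
$$
\mathbb P\{\sigma^2\in C_{\widehat\omega^{\rm med}}(\mathbf 1)\}\longrightarrow\Psi\Big(k_\tau,\ \tau\Big(\frac{k_\tau^2}{z^2}-1\Big)\Big).\tag{7}
$$

*(b) Suppose $\tau_n\to\infty$. Let $\check g$ be any interior center. Let $\widehat\omega\in\Omega_n$ be any data-dependent rate such that $\mathbb P\{c_n^{\check g}(\widehat\omega)\ge\epsilon\}\to1$ for some $\epsilon>0$. Then $\widehat\omega\to0$ in probability and*
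$$
\mathbb P\{\sigma^2\in C_{\widehat\omega}(\mathbf 1)\}\longrightarrow0.
$$
*This applies to $\widehat\omega^{\rm med}$, for which $c_n^{\rm med}(\widehat\omega^{\rm med})\to1-\alpha$ in probability.*

At $\omega=1$, the posterior displacement offsets the downward bias of $Q(\mathbf 1)/n$. The median-centered criterion registers the bias but not the offset, and responds by lowering $\omega$. The width then grows like $\omega^{-1/2}$, while the displacement grows like $\omega^{-1}$. For large $\tau$, the interval moves away from the truth faster than it widens.

The function $k_\tau$ increases from $z$ to infinity. Define $\tau_0$ by $k_{\tau_0}=\sqrt2\,z$. Comparing (7) with $\Psi(k_\tau,\tau)=1-\alpha$ shows that the limit exceeds $1-\alpha$ for $0<\tau<\tau_0$ and is below it for $\tau>\tau_0$. Table 1 evaluates the limit formulas.

**Table 1: Limits under median-centered calibration of a nominal 95% interval**

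| $\lim d/\sqrt n$ | 0 | 1 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|
| Learning rate | 1 | 0.69 | 0.41 | 0.33 | 0.27 |
| Coverage | 0.95 | 0.98 | 0.85 | 0.43 | 0.03 |

Restricting the search to a fixed compact interval does not restore the calibration equation. The proof of part (b) shows that the criterion tends to zero uniformly on every such interval.

### 4.3 Centering at the empirical risk minimizer

When $\tau_n\to\infty$, the minimizer $Q(\mathbf 1)/n$ lies outside $C_1(\mathbf 1)$ for all large $n$. It is therefore not subject to Theorem 2(b).

**Theorem 3 (Coverage under minimizer centering).** *In the linear model, under Assumption 1,*
$$
\mathbb P\{\sigma^2\in C_{\widehat\omega^{\rm erm}}(\mathbf 1)\}=\Psi(z,\delta_n)+o(1).
$$

**Corollary 2 (Thresholds for the two weighting schemes).** *In the linear model with $d=o(n)$, minimizer-centered calibration has coverage tending to $1-\alpha$*

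1. *if and only if $d=o(n^{3/4})$ under Dirichlet weights;*
2. *if and only if $d=o(n^{5/6})$ under multinomial weights.*

*Its coverage tends to zero if $d/n^{3/4}\to\infty$ or $d/n^{5/6}\to\infty$, respectively.*

For $n^{3/4}\ll d\ll n^{5/6}$, one weighting scheme has limiting coverage $1-\alpha$ and the other has limiting coverage zero. Tanaka (2026, Section E.2) observes that their third moments differ. Here that difference decides validity, because the leading term of $\delta_n$ is proportional to $m_3-5$, which vanishes for the Poisson law.

## 5 Conclusion

In the smooth class of Section 3, median-centered calibration is valid for $d=o(\sqrt n)$, and this rate is optimal. For the error variance in the Gaussian linear model, no interior center works when $\sqrt n\ll d\ll n$, under any weights satisfying Assumption 1. Centering at the minimizer extends the valid range substantially. It costs one optimization and changes only the point at which the bootstrap posterior distribution functions are evaluated, so it is compatible with importance reweighting.

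The exponents $3/4$ and $5/6$ are proved only for the model and functional of Section 4. We do not claim that the condition $d=o(n^{2/3})$ in Theorem 1 is sharp. Assumption 2 also requires curvature from each observation and so excludes ordinary regression losses. A version of Theorem 1 for general regression losses remains open.

---

# Supplementary Material

## A Proofs for Sections 2 and 3

Constants $c$ and $C$ may change between occurrences and do not depend on $n$ or $d$.

### A.1 Preliminary facts about the weights

We first verify Assumption 1. For multinomial counts, write $f_n-f_n(0)$ as a difference of two nondecreasing functions with the same derivative bound. The counts are negatively associated, so nondecreasing functions of distinct counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Each of the two averages therefore has variance $O(1/n)$. A $\mathrm{Binomial}(n,1/n)$ variable can be coupled to equal a $\mathrm{Poisson}(1)$ variable with probability at least $1-1/n$. Cauchy–Schwarz then bounds the bias by $O(n^{-1/2})$.

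For Dirichlet weights, write $v_i=E_i/\bar E$ with i.i.d. standard exponential $E_i$. When $\bar E\ge1/2$,
$$
|f_n(v_i)-f_n(E_i)|\le C|\bar E^{-1}-1|(1+E_i)^{k+1}.
$$
The claim follows from $\bar E=1+O_{\mathbb P}(n^{-1/2})$ and Chebyshev's inequality for the average of $f_n(E_i)$.

**Lemma A.1.** *Let $\zeta_i=\zeta_n(Y_i)$ have mean zero, variance one, and fourth moment bounded in $n$. Under Assumption 1, $Z^*=n^{-1/2}\sum_i(v_i-1)\zeta_i$ satisfies*
$$
\sup_t|\mathbb P^*(Z^*\le t)-\Phi(t)|=o_{\mathbb P}(1).
$$

*Proof.* We use the two-copy argument of Hoeffding (1952). Let $v'$ be an independent copy of $v$, with corresponding statistic $Z^{*\prime}$. Assumption 1 gives $n^{-1}\sum_i(v_i-1)^2\to1$ and $n^{-2}\sum_i(v_i-1)^4\to0$ in probability.

Given the unordered entries of both vectors, exchangeability shows that $n^{-1}\sum_i(v_i-1)(v_i'-1)$ has mean zero and variance
$$
\frac{\sum_i(v_i-1)^2\sum_i(v_i'-1)^2}{n^2(n-1)}=O_{\mathbb P}(1/n).
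$$
Lyapunov's theorem, applied conditionally on $(v,v')$, yields $(Z^*,Z^{*\prime})\rightsquigarrow N_2(0,I)$. The first two moments of $\mathbb P^*(Z^*\le t)$ therefore converge to $\Phi(t)$ and $\Phi(t)^2$. This proves pointwise convergence in probability. Monotonicity and continuity of $\Phi$ make it uniform. ∎

By Markov's inequality, a remainder that is $o_{\mathbb P}(1)$ under the joint law is also negligible under $\mathbb P^*$, in probability. We use this without further comment.

### A.2 Proof of Lemma 1

Put $r=\sqrt{d/n}$. Then $r\to0$ and $\sqrt n\,r^3=d^{3/2}/n\to0$. For both choices of $v$, the averages of $v_i^2$ and $v_i^4$ are $O_{\mathbb P}(1)$.

*The minimizer.* Let $S_v$, $J_v$, and $\mathcal T_v$ be the first three derivatives of $R_v$ at $\theta^\dagger$. Conditional on $v$, their means are $0$, $J$, and $\mathcal T$. A matrix of bounded operator norm has squared Frobenius norm $O(d)$. Computing conditional second moments thus gives
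$$
\|S_v\|+\|J_v-J\|_F+\|\mathcal T_v[u]-\mathcal T[u]\|_F=O_{\mathbb P}(r),\qquad
\|(J_v-J)u\|=O_{\mathbb P}(n^{-1/2}).\tag{A.1}
$$
Set $\Delta=\widehat\theta_v-\theta^\dagger$. Strong convexity gives $\|\Delta\|\le C_0\|S_v\|=O_{\mathbb P}(r)$. Expanding the first-order condition,
$$
0=S_v+J_v\Delta+\tfrac12\mathcal T_v[\Delta,\Delta]+O(\|\Delta\|^3).
$$
It follows first that $\Delta=-J^{-1}S_v+O_{\mathbb P}(r^2)$. Taking the inner product of the expansion with $u$ and using (A.1) then gives
$$
\dot g^\top\Delta=-u^\top S_v+\tfrac12S_v^\top KS_v+O_{\mathbb P}(r^3+rn^{-1/2}).
$$
Given $v$, the quadratic form has mean $n^{-2}\sum_iv_i^2\operatorname{tr}(KV)$. Expand it as a double sum over observations. Since $\mathbb E\|\psi\|^4\le C_0d^2$, the diagonal part has conditional variance $O_{\mathbb P}(d^2/n^3)$. The off-diagonal part has conditional variance
$$
2n^{-4}\sum_{i\ne j}v_i^2v_j^2\operatorname{tr}\{(KV)^2\}=O_{\mathbb P}(d/n^2).
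$$
Both are $o_{\mathbb P}(1/n)$, which proves (2).

*Posterior moments.* Work on the event $\|\Delta\|\le1$. All bounds below are uniform over $\omega\in\Omega$. Let $\widehat J$ and $\widehat{\mathcal T}$ be the second and third derivatives of $R_v$ at $\widehat\theta_v$. Write the posterior density of $x=\sqrt n(\theta-\widehat\theta_v)$ as $e^{-U(x)}$, and denote its expectation by $E_\pi$.

For large $n$, Assumption 2 gives $\nabla^2U\succeq cI$, $\|\nabla^2U(x)-\omega\widehat J\|\le C(1+\|x\|)/\sqrt n$, and
$$
\nabla U(x)=\omega\widehat Jx+O(\|x\|^2/\sqrt n+r),\tag{A.2}
$$
$$
\nabla U(x)=\omega\widehat Jx+\frac{\omega}{2\sqrt n}\widehat{\mathcal T}[x,x]+O(\|x\|^3/n+r).\tag{A.3}
$$
The density has Gaussian tails, so integration by parts gives
$$
E_\pi\operatorname{div}F=E_\pi F^\top\nabla U\tag{A.4}
$$
for polynomial or Lipschitz vector fields $F$. Take $F(x)=\|x\|^2x$. Since $x^\top\nabla U(x)\ge c\|x\|^2-C\|x\|$,
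$$
cE_\pi\|x\|^4\le(d+2)E_\pi\|x\|^2+CE_\pi\|x\|^3.
$$
Hölder's inequality now gives $E_\pi\|x\|^4\le Cd^2$.

*Marginal normality.* Define
$$
\widehat u=\widehat J^{-1}\dot g,\qquad\widehat A=\dot g^\top\widehat u,\qquad\mu=E_\pi\dot g^\top x,\qquad
\rho(x)=\widehat u^\top\nabla U(x)-\omega\dot g^\top x.
$$
Then $\|\nabla\rho(x)\|\le C(1+\|x\|)/\sqrt n$. A density with $\nabla^2U\succeq cI$ satisfies $\operatorname{Var}_\pi f\le c^{-1}E_\pi\|\nabla f\|^2$ (Brascamp and Lieb, 1976). Hence $\operatorname{Var}_\pi\rho\le Cr^2$.

Equation (A.4) with $F=\widehat u$ gives $\omega\mu=-E_\pi\rho$. Put $Z=(\dot g^\top x-\mu)\sqrt{\omega/\widehat A}$. For bounded Lipschitz $f$, equation (A.4) with $F=f(Z)\widehat u$ gives
$$
|E_\pi\{f'(Z)-Zf(Z)\}|=\frac{|E_\pi\{f(Z)(\rho-E_\pi\rho)\}|}{\sqrt{\omega\widehat A}}\le Cr\|f\|_\infty.
$$
For each $t$, Stein's equation $f'(w)-wf(w)=\mathbb I(w\le t)-\Phi(t)$ has a Lipschitz solution bounded by one (Chen et al., 2011, Chapter 2). The Kolmogorov distance between $Z$ and $N$ is therefore at most $Cr$. Consequently, the $\beta$-quantile of $\dot g^\top x$ is
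$$
\mu+z_\beta\sqrt{\widehat A/\omega}+o(1).\tag{A.5}
$$

*The displacement.* Let $\widehat D=\widehat{\mathcal T}[\widehat u]$. From $\omega\mu=-E_\pi\rho$ and (A.3),
$$
\mu=-\frac{E_\pi x^\top\widehat Dx}{2\sqrt n}+O(d^{3/2}/n+r).
$$
Apply (A.4) with $F(x)=\widehat J^{-1}\widehat Dx$ and use (A.2). This gives
$$
\operatorname{tr}(\widehat J^{-1}\widehat D)=\omega E_\pi x^\top\widehat Dx+O(d^{3/2}/\sqrt n).
$$
By (A.1) and the derivative bounds, $\|\widehat J-J\|$ and $\|\widehat D-\mathcal T[u]\|$ are $O_{\mathbb P}(r)$. Thus $\widehat A=A_g+o_{\mathbb P}(1)$ and
$$
\operatorname{tr}(\widehat J^{-1}\widehat D)=-\operatorname{tr}(KJ)+O_{\mathbb P}(dr).
$$
The last three displays give $\mu=s_n/\omega+o_{\mathbb P}(1)$. Substitution in (A.5) proves (3). ∎

### A.3 Proof of Theorem 1

Let $Z_n=n^{-1/2}\sum_i\zeta_i$, which converges in distribution to $N$, and let $Z^*$ be as in Lemma A.1. Assumption 1 gives
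$$
b_n\Big(n^{-1}\sum_iv_i^2-2\Big)=O_{\mathbb P}(d/n)=o_{\mathbb P}(1).
$$
By Lemma 1, the following hold up to remainders that are $o_{\mathbb P}(1)$ uniformly on $\Omega$:
$$
\begin{aligned}
\sqrt n\{q_\beta(\omega;\mathbf 1)-g^\dagger\}&=\sqrt{B_g}\,Z_n+b_n+s_n/\omega+z_\beta\sqrt{A_g/\omega},\\
\sqrt n\{q_\beta(\omega;v)-g(\widehat\theta_{\mathbf 1})\}&=\sqrt{B_g}\,Z^*+b_n+s_n/\omega+z_\beta\sqrt{A_g/\omega},\\
\sqrt n\{q_\beta(\omega;v)-q_{1/2}(\omega;\mathbf 1)\}&=\sqrt{B_g}\,Z^*+b_n+z_\beta\sqrt{A_g/\omega}.
\end{aligned}\tag{A.6}
$$
In each line, coverage means that the expression is nonpositive at $\beta=\alpha/2$ and nonnegative at $\beta=1-\alpha/2$. The distribution function of $Z_n$ and the conditional distribution function of $Z^*$ converge uniformly to $\Phi$. Since $\Phi$ is Lipschitz and $B_g\ge1/C_0$, the remainders have a uniformly negligible effect. This remains true when $b_n$ or $s_n$ diverges. ∎

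### A.4 Proof of Corollary 1

For (a), $b_n,s_n\to0$, so $c_n^{\rm med}$ is uniformly close to $H_n(\cdot\,;0)$. This curve equals $1-\alpha$ at $A_g/B_g$. Its derivative is negative and bounded away from zero on $\Omega$, uniformly in $n$. Condition (1) therefore gives $\widehat\omega^{\rm med}-A_g/B_g=o_{\mathbb P}(1)$. Evaluating the first line of (A.6) at this rate proves the coverage statement.

For (b), sufficiency follows from Theorem 1. Suppose $s_n\not\to0$. Pass to a subsequence on which $A_g$ and $B_g$ converge, $b_n\to b\in\mathbb R$, and $s_n\to s\in[-\infty,\infty]\setminus\{0\}$. The equality $|b+s/\omega|=|b|$ holds for at most one $\omega\in\Omega$. At every other rate, $c_n$ and $c_n^{\rm med}$ have different limits. ∎

### A.5 Proof of Proposition 1

Let $\varphi(\theta)=\theta_1(\theta^\top D\theta)e^{-\|\theta\|^2}$. Since $\|D\|\le1$, the product rule bounds every derivative of order at most four by $C(1+\|\theta\|)^7e^{-\|\theta\|^2}$, with $C$ absolute. For small $\epsilon_0$, the loss (4) therefore satisfies the first part of Assumption 2.

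The gradient and Hessian of $\varphi$ vanish at zero. Hence $\theta^\dagger=0$, $\psi(Y)=-Y$, and $J=I$, and the remaining parts of Assumption 2 follow. Since $D_{11}=0$, we have $\mathcal T[u]=-\epsilon_0D$ and $K=\epsilon_0D$. The identities $\operatorname{tr}(DV)=0$ and $\operatorname{tr}D=k/2$ give the stated $b_n$ and $s_n$.

By Theorem 1, $c_n^{\rm med}(\omega)\to\Psi(z/\sqrt\omega,0)$ uniformly in probability. This proves both claims about the calibrated rate. Along a subsequence with bounded $s_n$, the coverage formula follows from (A.6) and Slutsky's theorem. Along a subsequence with $s_n\to\infty$, (A.6) shows that coverage tends to zero, as does $\Psi(z,s_n)$. ∎

## B Proofs for Section 4

The function $Q(v)$ is unchanged by invertible linear transformations of the covariates, so we take $\Sigma=I$. Let $X$ be the design matrix and $W=\operatorname{diag}(v)$. Let $\Pi$ project onto the orthogonal complement of the columns of $W^{1/2}X$. Then
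$$
Q(v)=\sigma^2\varepsilon^\top A(v)\varepsilon,\qquad A(v)=W^{1/2}\Pi W^{1/2}.
$$

### B.1 A trace approximation

Define the increasing function
$$
F_v(\gamma)=\frac1n\sum_i\frac{\gamma v_i}{1+\gamma v_i}.
$$
The approximation in the next lemma also appears in the sketching literature (Dereziński et al., 2020). We prove it with an error small enough for our use.

**Lemma B.1.** *Let $v\ge0$ be deterministic, with $\sum_iv_i=n$, $\sum_iv_i^2\le3n$, and $L=\max_iv_i$. Suppose $1\le d\le n/600$. The equation $F_v(\gamma)=\kappa$ has a unique solution $\gamma(v)\in[\kappa,2\kappa]$, and, for an absolute constant $C$,*
$$
\mathbb E\,|\operatorname{tr}A(v)-d/\gamma(v)|\le CL^C.
$$

*Proof.* In this proof, $\lesssim$ hides a factor $CL^C$, and $\|\cdot\|_p$ is the $L^p$ norm. We have $1-6\gamma\le F_v'(\gamma)\le1$. Thus $F_v'\ge1/2$ on $[0,1/12]$, which proves the first assertion.

Let $X_j$ be column $j$ of $X$, and put $\xi_j=W^{1/2}X_j$. Write $A=A(v)$. Define $\Pi_j$ and $A_j$ by deleting column $j$, and set $r_j=X_j^\top A_jX_j$ and $t_j=\operatorname{tr}A_j$.

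By Cauchy–Schwarz, at least $n/12$ weights are at least $1/2$. The positive semidefinite matrices $A$ and $A_j$ differ from $W$ in rank at most $d$. Each therefore has at least $n/24$ eigenvalues of size at least $1/2$. Consequently,
$$
n/48\le\operatorname{tr}A\le n,\qquad n/48\le t_j\le n,\qquad\|r_j^{-1}\|_4\le C/n.\tag{B.1}
$$
The last bound holds because, given the other columns, $r_j$ stochastically dominates $\chi^2_{\lceil n/24\rceil}/2$.

We use the identities
$$
\Pi=\Pi_j-\frac{\Pi_j\xi_j\xi_j^\top\Pi_j}{r_j},\qquad
I-\Pi=\sum_{j=1}^d\frac{\xi_j\xi_j^\top\Pi_j}{r_j}.\tag{B.2}
$$
The first is a Gram–Schmidt step. The second holds because its right side fixes every $\xi_j$ and annihilates their orthogonal complement.

Let $M$ be a matrix determined by the columns other than $X_j$, with $\|M\|\le L^2$. Put
$$
\eta=\frac{X_j^\top MX_j}{r_j}-\frac{\operatorname{tr}M}{t_j}.
$$
Given the other columns, $r_j\eta$ is a Gaussian quadratic form whose matrix has trace zero and norm $\lesssim1$. It has conditional mean zero, and $\|r_j\eta\|_4\lesssim\sqrt n$. Similarly, $\|r_j-t_j\|_4\lesssim\sqrt n$. Hölder's inequality and (B.1) give
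$$
\|\eta\|_2\lesssim n^{-1/2},\qquad
|\mathbb E\eta|=\Big|\mathbb E\frac{(r_j\eta)(t_j-r_j)}{r_jt_j}\Big|\lesssim n^{-1}.\tag{B.3}
$$

By (B.2), $\operatorname{tr}A=t_j-X_j^\top A_j^2X_j/r_j$. Taking $M=A_j^2$ in (B.3) shows that $\operatorname{tr}A$ is within $\lesssim n^{-1/2}$, in $L^2$, of a variable that does not depend on $X_j$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}A)\lesssim\kappa$. With $\bar t=\mathbb E\operatorname{tr}A$, we also obtain $\mathbb E|t_j-\bar t|\lesssim1$.

Set $\bar\gamma=d/\bar t\in[\kappa,48\kappa]$ and $D=(I+\bar\gamma W)^{-1}$. The second identity in (B.2) gives
$$
\operatorname{tr}D-\mathbb E\operatorname{tr}(D\Pi)=\sum_{j=1}^d\mathbb E\frac{\xi_j^\top\Pi_jD\xi_j}{r_j}.
$$
By (B.3), each summand differs from $\mathbb E\{\operatorname{tr}(DW\Pi_j)/t_j\}$ by $\lesssim1/n$. The matrix $\Pi_j-\Pi$ is a rank-one projection, and $\mathbb E|t_j-\bar t|\lesssim1$. Replacing $(\Pi_j,t_j)$ by $(\Pi,\bar t)$ therefore costs another $\lesssim1/n$. Summing over $j$ yields
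$$
\big|\operatorname{tr}D-\mathbb E\operatorname{tr}\{D(I+\bar\gamma W)\Pi\}\big|\lesssim\kappa.
$$
The first trace is $n-nF_v(\bar\gamma)$ and the second is $n-d$. Hence $|F_v(\bar\gamma)-\kappa|\lesssim\kappa/n$. Both $\bar\gamma$ and $\gamma(v)$ lie in $[\kappa,1/12]$, so $|\bar\gamma-\gamma(v)|\lesssim\kappa/n$. It follows that
$$
\Big|\bar t-\frac d{\gamma(v)}\Big|=\frac{d\,|\bar\gamma-\gamma(v)|}{\bar\gamma\,\gamma(v)}\lesssim1.
$$
Together with the variance bound, this proves the lemma. ∎

### B.2 Proof of Proposition 2

The conditions of Lemma B.1 hold with probability tending to one. For every $k$, we have $L\le(\sum_iv_i^k)^{1/k}=O_{\mathbb P}(n^{1/k})$. Thus $\operatorname{tr}A(v)=d/\gamma(v)+o_{\mathbb P}(\sqrt n)$.

Write
$$
F_v(\gamma)=\gamma-\frac{\gamma^2}{n}\sum_i\frac{v_i^2}{1+\gamma v_i}.
$$
Assumption 1 with $f_n(w)=w^2/(1+\gamma_nw)$ gives $F_v(\gamma_n)-\kappa=O_{\mathbb P}(\kappa^2n^{-1/2})$. Since $F_v'\ge1/2$ near zero, $\gamma(v)/\gamma_n=1+O_{\mathbb P}(\kappa n^{-1/2})$. Therefore
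$$
\operatorname{tr}A(v)=nh(\gamma_n)+o_{\mathbb P}(\sqrt n).\tag{B.4}
$$

Put $\mu_v=\operatorname{tr}A(v)/(n-d)=1+o_{\mathbb P}(1)$ and $M_v=A(v)/\mu_v-A(\mathbf 1)$. Then
$$
\frac{Q(v)}{\mu_vQ(\mathbf 1)}-1=\frac{\varepsilon^\top M_v\varepsilon}{\varepsilon^\top A(\mathbf 1)\varepsilon}.\tag{B.5}
$$
The matrix $W-A(v)$ has rank at most $d$ and satisfies $0\preceq W-A(v)\preceq W$. Its squared Frobenius norm is at most the sum of the $d$ largest $v_i^2$, and hence at most $(d\sum_iv_i^4)^{1/2}=o_{\mathbb P}(n)$. Also, $\|I-A(\mathbf 1)\|_F^2=d$.

It follows that $M_v-(W-I)$ has squared Frobenius norm $o_{\mathbb P}(n)$. This matrix has trace zero and is independent of $\varepsilon$, so
$$
\varepsilon^\top M_v\varepsilon=\sum_i(v_i-1)(\varepsilon_i^2-1)+o_{\mathbb P}(\sqrt n).
$$
The denominator in (B.5) is $n\{1+o_{\mathbb P}(1)\}$. Taking logarithms and using (B.4) gives
$$
T_n^*=\delta_n+\frac1{\sqrt n}\sum_i(v_i-1)\frac{\varepsilon_i^2-1}{\sqrt2}+o_{\mathbb P}(1).
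$$
Lemma A.1 proves the conditional normal approximation.

Finally, $h(\gamma)=1-2\gamma+m_3\gamma^2-m_4\gamma^3+O(\gamma^4)$. Substituting $\kappa=\gamma_nh(\gamma_n)$ yields
$$
h(\gamma_n)-(1-\kappa)^2=(m_3-5)\gamma_n^2-(m_4-2m_3-4)\gamma_n^3+O(\gamma_n^4).
$$
This proves $\delta_n=O(a_n\kappa^2)=O(\tau_n\kappa)$. The exponential law has $m_3=6$, giving $\delta_n\sim a_n\kappa^2$. The Poisson law has $m_3=5$ and $m_4=15$, giving $\delta_n\sim-a_n\kappa^3$. These are the relations in (6). ∎

### B.3 Coverage events and their endpoints

Let $\chi^2_{\nu,\beta}$ be the $\beta$-quantile of $\chi^2_\nu$. Define
$$
\lambda_\beta(\omega)=a_n\log\frac{\chi^2_{\nu,\beta}}{\omega(n-d)},\qquad
e_n(\omega)=a_n\log\frac{1-\kappa/\omega}{1-\kappa}.
$$
Abbreviate $\lambda_L=\lambda_{\alpha/2}$ and $\lambda_U=\lambda_{1-\alpha/2}$, and put $U_n^*=T_n^*+a_n\log(1-\kappa)$. By (5),
$$
\begin{aligned}
\sigma^2\in C_\omega(\mathbf 1)&\iff\lambda_L\le T_n\le\lambda_U,\\
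Q(\mathbf 1)/n\in C_\omega(v)&\iff\lambda_L\le T_n^*\le\lambda_U,\\
\omega Q(\mathbf 1)/\chi^2_{\nu,\beta}\in C_\omega(v)&\iff\lambda_L-\lambda_\beta\le U_n^*\le\lambda_U-\lambda_\beta.
\end{aligned}\tag{B.6}
$$
Every point of $C_\omega(\mathbf 1)$ has the form in the third line for some $\beta\in[\alpha/2,1-\alpha/2]$. The median corresponds to $\beta=1/2$.

**Lemma B.2.** *The endpoints have the following properties.*

*(i) If $\omega_n\to\omega\in(0,\infty]$, then $\lambda_\beta(\omega_n)-e_n(\omega_n)\to z_\beta/\sqrt\omega$ and $e_n(\omega_n)=\tau_n(1-1/\omega_n)\{1+o(1)\}$.*

*(ii) For $\beta<\beta'$ and $\omega\in\Omega_n$,*
$$
\lambda_{\beta'}(\omega)-\lambda_\beta(\omega)\ge(\beta'-\beta)\sqrt{2\pi n/\nu}\ge(\beta'-\beta)\sqrt{2\pi/\omega}.
$$

*(iii) If $\kappa\le1/2$, then $\lambda_U(\omega)\le\tau_n(2-1/\omega)+C/\sqrt\omega$ for all $\omega\in\Omega_n$, where $C$ depends only on $\alpha$.*

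*Proof.* We have $\lambda_\beta-e_n=a_n\log(\chi^2_{\nu,\beta}/\nu)$, which is $\sqrt{n/\nu}\,\{z_\beta+o(1)\}$ as $\nu\to\infty$. Also,
$$
e_n(\omega)=a_n\log\Big\{1+\frac{\kappa(1-1/\omega)}{1-\kappa}\Big\}.
$$
These identities prove (i).

For (ii), the density of $\log\chi^2_\nu$ has maximum $(\nu/2)^{\nu/2}e^{-\nu/2}/\Gamma(\nu/2)$. Stirling's lower bound shows that this is at most $\sqrt{\nu/(4\pi)}$, which gives the stated quantile spacing.

For (iii), Chebyshev's inequality gives $\chi^2_{\nu,1-\alpha/2}\le\nu+C\sqrt\nu$. Using $\log t\le t-1$ and $\nu\le\omega n$,
$$
\log\frac{\chi^2_{\nu,1-\alpha/2}}{\omega n}\le-\frac\kappa\omega+\frac C{\sqrt{\omega n}}.
$$
Add $-\log(1-\kappa)\le2\kappa$ and multiply by $a_n$. ∎

### B.4 Proof of Theorem 2

Let $\mu_n=\delta_n+a_n\log(1-\kappa)=-\tau_n\{1+o(1)\}$. Proposition 2 shows that the conditional law of $U_n^*-\mu_n$ converges to that of $N$ in Kolmogorov distance. By (B.6), $c_n^{\rm med}$ is uniformly within $o_{\mathbb P}(1)$ of the deterministic continuous function
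$$
f_n(\omega)=\mathbb P\{\lambda_L(\omega)-\lambda_{1/2}(\omega)\le N+\mu_n\le\lambda_U(\omega)-\lambda_{1/2}(\omega)\}.
$$

*Part (a).* Every sequence $\omega_n\in\Omega_n$ has a subsequence converging to some $\omega\in[0,\infty]$. By Lemma B.2(i)–(ii), the two endpoints then converge to $\mp z/\sqrt\omega$, including at $\omega=0$ and $\omega=\infty$. Hence
$$
\sup_{\omega\in\Omega_n}|c_n^{\rm med}(\omega)-\Psi(z/\sqrt\omega,\tau)|=o_{\mathbb P}(1).
$$
The limit decreases strictly from one to zero and equals $1-\alpha$ at $z^2/k_\tau^2$. Condition (1) gives $\widehat\omega^{\rm med}\to z^2/k_\tau^2$ in probability.

By Lemma B.2(i), the endpoints $\lambda_L$ and $\lambda_U$ at this rate converge in probability to $\tau(1-k_\tau^2/z^2)\mp k_\tau$. Since $T_n\rightsquigarrow N$, the first line of (B.6) proves (7).

*Part (b).* Now $U_n^*\to-\infty$ in probability. Fix $\eta>0$. For large $n$, every $\omega\ge\eta$ satisfies $\nu\ge\nu_0$. By (B.6), coverage of an interior center at such a rate requires
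$$
|U_n^*|\le\lambda_U(\omega)-\lambda_L(\omega).
$$
Lemma B.2(i) bounds the right side by a constant, uniformly over $\omega\ge\eta$ and large $n$. Thus
$$
\sup_{\omega\ge\eta}c_n^{\check g}(\omega)=o_{\mathbb P}(1).
$$
The hypothesis on $\widehat\omega$ forces $\widehat\omega\to0$ in probability. Lemma B.2(iii) then gives $\lambda_U(\widehat\omega)\to-\infty$ in probability. Since $T_n$ is tight, coverage tends to zero.

It remains to check the claim about the median. At $\omega=(d+1)/n$ we have $\nu=1$. By Lemma B.2(ii), the interval defining $f_n$ contains $[-c\sqrt n,c\sqrt n]$. As $\mu_n=o(\sqrt n)$, we obtain $f_n((d+1)/n)\to1$. On the other hand, $f_n(1)\to0$. By continuity, $f_n$ takes the value $1-\alpha$ for all large $n$. Condition (1) gives $c_n^{\rm med}(\widehat\omega^{\rm med})\to1-\alpha$ in probability. ∎

### B.5 Proof of Theorem 3

Write $\widehat\omega=\widehat\omega^{\rm erm}$. By Proposition 2 and (B.6), uniformly on $\Omega_n$,
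$$
c_n^{\rm erm}(\omega)=\widetilde f_n(\omega)+o_{\mathbb P}(1),\qquad
\widetilde f_n(\omega)=\mathbb P\{\lambda_L(\omega)\le N+\delta_n\le\lambda_U(\omega)\}.
$$
The same approximation holds for $c_n$ with $\delta_n$ replaced by zero. By passing to subsequences, it suffices to consider two cases.

*Case 1: $\delta_n\to0$.* We have $\sup_{\Omega_n}|c_n^{\rm erm}-c_n|=o_{\mathbb P}(1)$. Since $c_n(1)=1-\alpha$, condition (1) implies $c_n(\widehat\omega)\to1-\alpha$ in probability.

Let $w=A(\mathbf 1)\varepsilon/\|A(\mathbf 1)\varepsilon\|$ be the normalized residual vector. For every $v$,
$$
\frac{Q(v)}{Q(\mathbf 1)}=\min_b\sum_iv_i(w_i-x_i^\top b)^2.
$$
The criterion curve, and hence $\widehat\omega$, is therefore a function of $(X,w)$. Given $X$, the length and direction of the Gaussian residual vector are independent, and the law of its length does not depend on $X$. Thus $\widehat\omega$ is independent of $T_n$. The coverage probability equals $\mathbb E\,c_n(\widehat\omega)$, which tends to $1-\alpha=\Psi(z,0)$.

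*Case 2: $|\delta_n|$ is bounded away from zero.* Since $\delta_n=O(\tau_n\kappa)$, we have $\tau_n\to\infty$ and $\delta_n/\tau_n\to0$. Consider a deterministic sequence $\omega_n\in\Omega_n$.

- If $\omega_n\to0$, Lemma B.2(iii) gives $\lambda_U(\omega_n)-\delta_n\to-\infty$, so $\widetilde f_n(\omega_n)\to0$.
- If $\omega_n\to\omega\in(0,\infty]\setminus\{1\}$, Lemma B.2(i) shows that the interval has bounded length and $|e_n(\omega_n)-\delta_n|\to\infty$. Again, $\widetilde f_n(\omega_n)\to0$.
- If $\omega_n\to1$, then $\widetilde f_n(\omega_n)=\Psi(z,e_n(\omega_n)-\delta_n)+o(1)$.

It follows that $\widetilde f_n(\omega_n)\to1-\alpha$ if and only if $\omega_n\to1$ and $e_n(\omega_n)-\delta_n\to0$. Such a sequence exists by the intermediate value theorem, because $e_n$ is continuous, $e_n(\omega)/\tau_n\to1-1/\omega$, and $\delta_n/\tau_n\to0$.

Condition (1) now gives $\widetilde f_n(\widehat\omega)\to1-\alpha$ in probability. Hence $\widehat\omega\to1$ and $e_n(\widehat\omega)-\delta_n\to0$ in probability. By Lemma B.2(i),
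$$
\lambda_L(\widehat\omega)=\delta_n-z+o_{\mathbb P}(1),\qquad
\lambda_U(\widehat\omega)=\delta_n+z+o_{\mathbb P}(1).
$$
The first line of (B.6) and $T_n\rightsquigarrow N$ give coverage $\Psi(z,\delta_n)+o(1)$. ∎

### B.6 Proof of Corollary 2

The quantity $\Psi(z,\delta_n)$ tends to $1-\alpha$ if and only if $\delta_n\to0$, and it tends to zero if $|\delta_n|\to\infty$. The result follows from Theorem 3 and (6). ∎
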